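\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{\bf The Efficiency of Exact Functional Differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Functional differencing (Bonhomme 2012) removes fixed effects exactly. Whether the resulting moment conditions are informative, and how much information they give up, has been studied one model at a time. This paper answers both questions, for a large enough number of periods $T$, in finite-state Markov panel models whose transition probabilities are rational functions of bounded degree in finitely many analytic transformations of the fixed effects. We assume stationary, totally ergodic data, strictly exogenous covariates, square-integrable scores, and continuously distributed fixed effects that can be learned from a long history. The fixed-$T$ information bound, divided by $T$, converges to the large-$T$ information of an enlarged model in which the transformed effects range over their Zariski closure. The bound is nonsingular for some finite $T$ if and only if this limit is. In binary, ordered and multinomial logit models with any number of lags the closure adds no dimension, and no information is lost in the limit. For such models, under further regularity conditions and given pilot estimators, we construct an estimator that attains the large-$T$ variance as $n,T\to\infty$ at any relative rate.
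\end{abstract}

\bigskip\noindent
{\bf Keywords:} Panel data, discrete choice, incidental parameters, functional differencing, efficiency bounds, elimination theory

\medskip\noindent
{\bf JEL classification code:} C23

\newpage

\section{Introduction}

Nonlinear panel data models with fixed effects come with two notions of information about their common parameters. The first belongs to the ``fixed-$T$'' literature, which avoids the incidental parameter problem of Neyman and Scott (1948) by using moment conditions that hold for every value of the fixed effect. Functional differencing (Bonhomme 2012) characterizes these conditions, and together they determine the semiparametric information bound $I_T$ of a panel with $T$ periods. This bound can be zero (Chamberlain 2010). Informative moment conditions have been derived for a growing list of models; see Johnson (2004), Kitazawa (2022), Davezies, D'Haultf\oe uille and Mugnier (2023), Dano (2023), Honor\'e and Weidner (2025), Honor\'e, Muris and Weidner (2025), and Dano, Honor\'e and Weidner (2026).

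The second notion belongs to the ``large-$T$'' literature, which estimates the fixed effects and corrects the resulting bias (Hahn and Newey 2004; Hahn and Kuersteiner 2011; Dhaene and Jochmans 2015). Here each period contributes the information $J$ that remains after projecting out the score of the fixed effect. This matrix is easy to compute and usually nonsingular. But the corrections are approximate, so $T$ must be large enough relative to the number of units $n$. Higher-order orthogonalization (Bonhomme, Jochmans and Weidner 2024; Bonhomme, Jochmans, Newey and Weidner 2026) and approximate operator inversion (Beyhum, Dhaene, Pakel and Weidner 2026) weaken this requirement but do not in general remove it.

Dhaene and Weidner (2023) connect the two literatures. They construct a bias correction from a matrix $Q$ of posterior predictive probabilities and show that its infinite iteration is functional differencing. The limit has no bias. Their analysis leaves open how much information it retains. The limit may be identically zero, and a singular $Q$ may deliver only moment conditions that say nothing about the common parameters. For the same reason, counting moment conditions in logit models (Dobronyi, Gu and Kim 2021; Dano 2023; Honor\'e and Weidner 2025) does not settle the matter.

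This paper determines the information that is retained. We consider stationary finite-state Markov models whose transition probabilities are rational in finitely many analytic ``features'' $\phi(\alpha)$ of the fixed effect $\alpha$. This class contains the usual logit models with arbitrary strictly exogenous covariates, and all analytic models with finitely supported covariates. It also contains every static analytic binary choice model in which, for some $T$, functional differencing gives a moment condition at all covariate values. Under Assumptions~\ref{as:basic} and~\ref{as:features} below, which also require the effects to be continuously distributed and learnable from a long history, we prove that
\[
I_T\le T\bar J\quad\text{for all }T,\qquad\qquad I_T/T\to\bar J .
\]
Here $\bar J$ is the large-$T$ information of the model in which $\phi(\alpha)$ is replaced by an arbitrary point of the Zariski closure of its range. Thus functional differencing can use every polynomial relation among the features, and it can use no other relation. The inequality is elementary. The contribution is that it is attained in the limit.

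This result has three consequences. First, $I_T$ is nonsingular for some finite $T$ if and only if $\bar J$ is, and $\bar J$ is computed from one-period scores, without finding any moment condition. Second, $\bar J=J$ when the features are algebraic. This covers dynamic binary, ordered, multinomial and multivariate logit models, also with individual-specific state dependence, and finite-state models of the type of Rust (1987) with a known rational discount factor and known rational transition probabilities. We also give a criterion for no loss in terms of the rank of $Q$. Third, when nothing is lost, and under further regularity conditions, exact moment conditions yield an estimator with asymptotic variance $J^{-1}/(nT)$ however slowly $T$ grows relative to $n$.

The proof eliminates the fixed effect from the usual estimating equations by a generalized resultant, which it then replaces by a U-statistic. Several ingredients have precedents. Determinants of outcomes from different periods appear in the work of Johnson (2004) and Davezies et al.\ (2023) on generalized logistic errors. Resultants and unbiased estimators of polynomial invariants are used in algebraic statistics (Drton, Sturmfels and Sullivant 2007). Conditioning on some outcomes to simplify the law of the others is familiar from Besag (1974) and Honor\'e and Kyriazidou (2000). When the fixed effect has a sufficient statistic, the large-sample efficiency of conditioning is classical (see Liang 1984).

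Section~\ref{sec:setup} gives the setup and Section~\ref{sec:idea} explains the construction in a simple case. Section~\ref{sec:main} contains the main results, which Section~\ref{sec:examples} applies to examples. Section~\ref{sec:est} discusses estimation, Section~\ref{sec:remarks} describes the limits of the analysis, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Setup}\label{sec:setup}

Units $i=1,\ldots,n$ are i.i.d., and we omit the index $i$ until Section~\ref{sec:est}. A unit has outcomes $Y_t$ in a finite set $\mathcal S$ and covariates $X_t$ in a Borel subset $\mathcal X$ of a Euclidean space, for $t\in\mathbb Z$. It also has a latent type $\eta$, with values in a standard Borel space. The type determines the fixed effect $A\in\mathcal A\subset\R^d$ and the law of the unit's covariates. The model is
\begin{equation}\label{model}
\Pr\big(Y_t=y'\mid \eta,(X_u)_{u\in\mathbb Z},(Y_u)_{u<t}\big)=f_*(y'\mid Y_{t-1},X_t,A,\theta_0),
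\end{equation}
where $f_*$ is known and $\theta_0\in\Theta\subset\R^{d_\theta}$. Static models are a special case, and several lags are accommodated by stacking them in $Y_t$. We observe $Y=(Y_1,\ldots,Y_T)$ and $X=(Y_0,X_1,\ldots,X_T)$, and write
\[
f(y\mid x,\alpha,\theta)=\prod_{t=1}^T f_*(y_t\mid y_{t-1},x_t,\alpha,\theta).
\]
Let $s_t$ and $r_t$ be the gradients of $\log f_*(Y_t\mid Y_{t-1},X_t,\alpha,\theta)$ with respect to $\theta$ and $\alpha$, evaluated at $(A,\theta_0)$.

\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(i)] $\mathcal A$ is open and connected, and $\Theta$ is open. The function $f_*$ is measurable, real analytic in $\alpha$, and continuously differentiable in $\theta$.
\item[(ii)] The set of transitions $(y,y')$ with $f_*>0$ does not depend on $(x,\alpha,\theta)$, and it is irreducible and aperiodic.
\item[(iii)] Given $\eta$, the process $(X_t,Y_t)$ is stationary and totally ergodic, that is, every power of the shift is ergodic.
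\item[(iv)] For each $T$, the law of $A$ given $X_1,\ldots,X_T$ has a Lebesgue density.
\item[(v)] $A$ is almost surely equal to a measurable function of $(X_t,Y_t)_{t\le0}$.
\item[(vi)] $\E|s_t|^2<\infty$, and $\E(|r_t|^2\mid\eta)<\infty$ almost surely.
\end{itemize}
\end{assumption}

Mixing at any rate implies total ergodicity. Part (v) says that the fixed effect can be learned from an infinitely long history. The covariates may be correlated with $A$, and may reveal it in the limit, as when $X_t$ equals $A$ plus Gaussian noise.

\subsubsection*{Fixed-$T$ information}

Let $\mathcal M_T(x,\theta)$ be the space of real functions $m$, defined on the feasible paths starting from $y_0$, such that
\begin{equation}\label{exact}
\sum_y m(y)\,f(y\mid x,\alpha,\theta)=0\qquad\text{for all }\alpha\in\mathcal A .
\end{equation}
These are the exact moment functions. For a positive prior density on $\mathcal A$, Dhaene and Weidner (2023) define the matrix $Q_T(x,\theta)$ with entries $\int f(\tilde y\mid x,\alpha,\theta)\,\pi_{\rm post}(\alpha\mid y,x,\theta)\,{\rm d}\alpha$, and show that $\mathcal M_T(x,\theta)$ is its left null space. Hence $\rank Q_T(x,\theta)$ is the dimension of the span of the functions $\alpha\mapsto f(y\mid x,\alpha,\theta)$.

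Let $\mathbb M_T$ be the closed subspace of $L^2$ formed by the variables $m(Y,X)$ with $m(\cdot,X)\in\mathcal M_T(X,\theta_0)$ almost surely. Let $S_T^{\rm eff}$ be the projection of $S_T=\sum_{t=1}^Ts_t$ on $\mathbb M_T$, taken by components, and set
\[
I_T=\E\big(S_T^{\rm eff}S_T^{{\rm eff}\,\prime}\big).
\]
By analyticity and Assumption~\ref{as:basic}(iv), $\mathbb M_T$ consists of all square-integrable $m(Y,X)$ with $\E(m\mid X,A)=0$. So $I_T$ is the usual information bound for $\theta_0$ when the law of $(A,X)$ is unrestricted (Bonhomme 2012). Stationarity describes the distribution at which this bound is evaluated. It is not imposed on the moment conditions.

\subsubsection*{Large-$T$ information}

Let $s_t^*$ be the residual from the linear projection of $s_t$ on $r_t$, computed conditionally on $\eta$, and set
\[
J=\E\big(s_t^*s_t^{*\prime}\big).
\]
Under the conditions of the large-$T$ literature, $J^{-1}/(nT)$ is the asymptotic variance of the bias-corrected maximum likelihood estimator.

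\begin{example}[\bf Generalized logistic errors]\label{ex:gl}
Let $Y_t\in\{0,1\}$, let $X_t$ be scalar, and let the odds of $Y_t=1$ be
\[
e^{X_t\theta+\alpha}+e^{\lambda(X_t\theta+\alpha)},
\]
where $\lambda>1$ is known. This static model belongs to the family studied by Johnson (2004) and Davezies et al.\ (2023). It will be our running example.
\end{example}

\section{Main idea behind the construction}\label{sec:idea}

Take $\lambda=2$ in Example~\ref{ex:gl} and define the random quadratic polynomial
\[
\rho_t(a)=Y_t-(1-Y_t)\big(e^{X_t\theta_0}a+e^{2X_t\theta_0}a^2\big).
\]
Its conditional mean vanishes at $a=e^A$. For weights $w_{0t}$ and $w_{1t}$ that depend on the covariates, put $g_j(a)=T^{-1}\sum_tw_{jt}\rho_t(a)$. A large-$T$ procedure solves $g_1(\hat a)=0$ and uses the profiled moment function $g_0(\hat a)$, which is biased.

The variable $a$ can also be eliminated algebraically. Let $c$ be the leading coefficient of $g_1$ and let $\check a$ be its other root. The resultant of the two polynomials is, up to sign,
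\begin{equation}\label{resultant}
c^2\,g_0(\check a)\,g_0(\hat a)=\frac1{T^4}\sum_{t_1,\ldots,t_4}w_{0t_1}w_{0t_2}w_{1t_3}w_{1t_4}\,\det\big[\rho_{t_1},\,a\rho_{t_2},\,\rho_{t_3},\,a\rho_{t_4}\big],
\end{equation}
where each polynomial stands for its row of coefficients on $1,a,a^2,a^3$.

The left side of \eqref{resultant} is the profiled moment function times a weight that settles down as $T$ grows. On the right side, consider a term with four distinct periods. The rows are then independent given $X$ and $A$, so the expected determinant is the determinant of the expected matrix. That matrix annihilates $(1,e^A,e^{2A},e^{3A})'$. The term therefore has mean zero, whatever the value of $A$. The remaining terms make up a fraction $O(1/T)$ of the sum. Deleting them removes the bias completely and leaves the leading stochastic term unchanged.

Three difficulties remain. The weight $c^2g_0(\check a)$ may converge to zero, and with several fixed effects the resultant may vanish identically. We therefore use all polynomials that eliminate the fixed effect, and show that one of them has the required gradient. Next, outcomes in dynamic models are not independent. We condition on every $L$-th outcome, which makes the intervening segments independent and costs a vanishing share of the information as $L$ grows. Finally, the best polynomial depends on the unit. We choose the moment function on the basis of earlier periods, which does not affect its validity.

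\section{The information in exact moment conditions}\label{sec:main}

\subsection{The enlarged model}

Let $\phi:\mathcal A\to\R^k$ be real analytic. Let $\mathfrak I$ be the set of real polynomials that vanish on $\phi(\mathcal A)$, and let $\mathcal V\subset\R^k$ be their common zero set. This is the Zariski closure of $\phi(\mathcal A)$. It is irreducible, because a product of nonzero analytic functions on $\mathcal A$ is nonzero. Its tangent space at $a\in\mathcal V$ is
\[
\mathcal T_a=\{v\in\R^k:\ \nabla R(a)'v=0\text{ for all }R\in\mathfrak I\}.
\]

\begin{assumption}\label{as:features}
\begin{itemize}
\item[(i)] There are a real analytic map $\phi:\mathcal A\to\R^k$ and an integer $D$ such that
\[
f_*(y'\mid y,x,\alpha,\theta_0)=\frac{N(\phi(\alpha);y',y,x)}{N(\phi(\alpha);x)}
\]
wherever the denominator is nonzero. Numerator and denominator are polynomials of degree at most $D$ in their first argument, with coefficients measurable in $x$. The denominator does not vanish identically in $\alpha$.
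\item[(ii)] Let $h_t$ be the gradient of $\log[N(a;Y_t,Y_{t-1},X_t)/N(a;X_t)]$ at $a=\phi(A)$. Almost surely, $\E[(h_t'v)^2\mid\eta]<\infty$ for all $v\in\mathcal T_{\phi(A)}$.
\end{itemize}
\end{assumption}

We take the numerator of an infeasible transition to be the zero polynomial. By Assumption~\ref{as:basic}(iv), the denominator is almost surely nonzero at $\phi(A)$.

The \emph{enlarged model} replaces $\phi(\alpha)$ by a general point $a\in\mathcal V$. Its nuisance scores are the variables $h_t'v$ with $v\in\mathcal T_{\phi(A)}$. They are martingale differences, because $\sum_{y'}N(\cdot\,;y',y,x)-N(\cdot\,;x)$ belongs to $\mathfrak I$. Let $\bar s_t$ be the residual from the linear projection of $s_t$ on these scores, conditionally on $\eta$, and set
\[
\bar J=\E\big(\bar s_t\bar s_t'\big).
\]
The columns of the Jacobian $\nabla\phi(A)$ lie in $\mathcal T_{\phi(A)}$. The components of $r_t$ are therefore among the nuisance scores, and $\bar J\le J$.

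\subsection{The limit of the information bound}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:basic} and~\ref{as:features} hold. Then
\begin{itemize}
\item[(i)] $I_T\le T\bar J$ for every $T$;
\item[(ii)] $\E\big|S_T^{\rm eff}-\sum_{t=1}^T\bar s_t\big|^2=o(T)$, and $I_T/T\to\bar J$;
\item[(iii)] $I_T$ and $\bar J$ have the same null space for all sufficiently large $T$. In particular, $I_T$ is nonsingular for some finite $T$ if and only if $\bar J$ is nonsingular.
\end{itemize}
\end{theorem}

The reason for part (i) is that \eqref{exact} is a polynomial identity in $\phi(\alpha)$ and so extends to $\mathcal V$. Every exact moment condition is automatically robust to the additional heterogeneity of the enlarged model, and pays for this robustness. Part (ii) says that, to first order in $T$, there is no other cost. It also shows that $\bar J$ does not depend on the choice of features.

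\subsection{When nothing is lost}

Let $\varrho(T)=\sup_x\rank Q_T(x,\theta_0)$, where $x$ ranges over $\mathcal S\times\mathcal X^T$.

\begin{theorem}\label{th:noloss}
Let Assumption~\ref{as:basic} hold, together with one of the following conditions:
\begin{itemize}
\item[(a)] Assumption~\ref{as:features}(i) holds and $\dim\mathcal V=\max_\alpha\rank\nabla\phi(\alpha)$;
\item[(b)] $\E(r_tr_t'\mid\eta)$ is almost surely nonsingular and $\varrho(T)=o(T^{d+1})$, where $d=\dim\alpha$.
\end{itemize}
Then the conclusions of Theorem~\ref{th:main} hold with $s_t^*$ and $J$ in place of $\bar s_t$ and $\bar J$.
\end{theorem}

In these models, nonsingular large-$T$ information implies nonsingular information at some finite $T$. Condition (b) makes no algebraic assumption. It shows that a count of moment conditions, if it is sharp enough, does imply that they are informative, and even that they are asymptotically efficient. With a scalar effect it suffices that $Q_T$ has $o(T^2)$ nonzero eigenvalues.

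Assumption~\ref{as:features}(i) may look restrictive. For static binary choice, however, it just describes the models to which functional differencing applies.

\begin{lemma}\label{lem:scope}
Consider a static model with $\mathcal S=\{0,1\}$ and $f_*>0$ that satisfies Assumption~\ref{as:basic}(i). Then Assumption~\ref{as:features}(i) holds if and only if there is a $T$ such that $Q_T(x,\theta_0)$ is singular for every $x$.
\end{lemma}

\subsection{Relation to approximate functional differencing}

Let $s_\infty$ be the infinitely iterated correction of the integrated score in Dhaene and Weidner (2023). Their matrix $Q_T$ acts on functions of $y$ as a self-adjoint operator with respect to the prior predictive distribution. Hence $s_\infty$ is the orthogonal projection of the integrated score on $\mathcal M_T(x,\theta)$ under that distribution.

Suppose that the prior is the density of $A$ given $X$ under a working distribution for $\eta$ that satisfies our assumptions. Suppose also that the true distribution of $\eta$ has a density bounded by $C$ with respect to the working one. Under the working distribution, $s_\infty$ equals $S_T^{\rm eff}$. Since $\bar s_t$ does not depend on the distribution of $\eta$, Theorem~\ref{th:main} gives
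\[
\E\Big|s_\infty(Y,X,\theta_0)-\sum_{t=1}^T\bar s_t\Big|^2\le C\,\E_{\rm working}\Big|s_\infty(Y,X,\theta_0)-\sum_{t=1}^T\bar s_t\Big|^2=o(T).
\]
For such priors, infinite bias correction asymptotically produces the efficient score of the enlarged model. It preserves the large-$T$ information if and only if $\bar J=J$.

\section{Examples}\label{sec:examples}

Assumption~\ref{as:basic} is maintained throughout this section.

\paragraph{Example~\ref{ex:gl}, continued.}
Take $\phi(\alpha)=(e^\alpha,e^{\lambda\alpha})$. If $\lambda=p/q$ is rational, then $\mathcal V$ is the curve $a_1^p=a_2^q$, with $p/q$ in lowest terms, and $\bar J=J$. If $\lambda$ is irrational, then $\mathcal V=\R^2$. The enlarged model has odds $a_1e^{X_t\theta}+a_2e^{\lambda X_t\theta}$, so functional differencing pays for two fixed effects.

In the irrational case let $\theta_0\ne0$ and $u_t=X_t\theta_0+A$. Up to a common factor, the nuisance scores are $e^{u_t}$ and $e^{\lambda u_t}$, and $s_t$ is $X_t(e^{u_t}+\lambda e^{\lambda u_t})$. Types whose regressor takes exactly two values contribute to $J$ but not to $\bar J$. Types whose regressor has at least four support points contribute to $\bar J$, because $(x-c_1)+(\lambda x-c_2)e^{(\lambda-1)(x\theta_0+A)}$ has at most three real zeros. If both kinds of type occur, then $0<\bar J<J$. The loss can therefore be zero, partial or total.

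\begin{example}[\bf Logit-type models]
Suppose that $f_*$ is rational, of bounded degree, in $\phi(\alpha)=(e^{\alpha_1},\ldots,e^{\alpha_d})$. Then $\mathcal V=\R^d$ and Theorem~\ref{th:noloss}(a) applies. This covers binary, ordered, multinomial and multivariate logit models with any finite number of lags and with discrete or continuous covariates. Thresholds may be individual-specific. So may the coefficients on lagged outcomes and on bounded integer-valued regressors. Static logit models with misclassified outcomes are also covered.
\end{example}

\begin{example}[\bf Finitely supported covariates]
If $\mathcal X$ is finite, let $\phi$ list all the transition probabilities. Assumption~\ref{as:features} then holds for every analytic model. For the static probit model with a binary regressor, the features are $\Phi(\alpha)$ and $\Phi(\alpha+\theta_0)$. As $\alpha\to-\infty$,
\[
\log\big[\Phi(\alpha)^i\Phi(\alpha+\theta_0)^j\big]=-(i+j)\alpha^2/2-j\theta_0\alpha+O(\log|\alpha|).
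\]
For $\theta_0\neq0$, distinct monomials have distinct orders of magnitude, so $\mathcal V=\R^2$ and $\bar J=0$. This agrees with the numerical findings of Dhaene and Weidner (2023).
\end{example}

\begin{example}[\bf Forward-looking choice]
An agent in a state $\sigma$, from a finite set, chooses $j\in\{0,\ldots,d\}$. The payoff is $u(\sigma,j,\theta)+\alpha_j$ plus an i.i.d.\ type I extreme value shock, with $\alpha_0=0$. The discount factor $\beta<1$ and the state transition probabilities $P(\sigma'\mid\sigma,j)$ are known rational numbers. The outcome $Y_t$ is the pair of state and choice. This is the model of Rust (1987) with fixed effects in the payoffs. Aguirregabiria, Gu and Luo (2021) obtain sufficient statistics for particular forms of the state.

The value function $V$ is analytic in $\alpha$ by the implicit function theorem. Choose a positive integer $M$ that makes every $M\beta P(\sigma'\mid\sigma,j)$ an integer, and take the features $a_j=e^{\alpha_j}$ and $z_\sigma=e^{V(\sigma)/M}$. The Bellman equation becomes the polynomial system
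\[
z_\sigma^M=\sum_{j=0}^de^{u(\sigma,j,\theta_0)}\,a_j\prod_{\sigma'}z_{\sigma'}^{M\beta P(\sigma'\mid\sigma,j)},\qquad a_0=1,
\]
and the choice probabilities are the summands divided by $z_\sigma^M$. Up to positive diagonal scalings, the Jacobian of this system in $z$ is the identity minus $\beta$ times a stochastic matrix, which is nonsingular. Hence $\dim\mathcal V=d$ and Theorem~\ref{th:noloss}(a) applies. If $J$ is nonsingular, the payoff parameters have nonsingular information at some finite $T$, whether or not there is a useful sufficient statistic.
\end{example}

\section{Estimation}\label{sec:est}

Estimation requires moment functions that vary continuously with $\theta$. Call $\theta_0$ \emph{regular} if, for each $T$, almost surely, $\rank Q_T(X,\theta)$ is constant for $\theta$ in a neighborhood of $\theta_0$. The neighborhood may depend on $T$ and $X$.

Suppose that $f_*$ is analytic in $\theta$ and that $\Theta$ is connected. For each $x$ the rank is then maximal, and so locally constant, outside the zero set of a nonzero analytic function. By Fubini's theorem, for a given law of the covariates, Lebesgue-almost every parameter value is regular. Theorems~\ref{th:main} and~\ref{th:noloss} do not require regularity.

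\subsection{Fixed $T$}

Let $\Theta_T$ be the identified set for $\theta_0$ from $T$ periods when the law of $(A,X)$ is unrestricted.

\begin{corollary}\label{cor:fixed}
Let the assumptions of Theorem~\ref{th:main} or Theorem~\ref{th:noloss} hold, let $\lim I_T/T$ be nonsingular, and let $\theta_0$ be regular. For all sufficiently large $T$ there is a $d_\theta$-vector of exact moment functions, defined for $\theta$ near $\theta_0$, whose sample moment equations have a $\sqrt n$-consistent and asymptotically normal root. Moreover, $\theta_0$ is an isolated point of $\Theta_T$. If the diameter of $\Theta_T$ tends to zero, then $\Theta_T=\{\theta_0\}$ for some finite $T$.
\end{corollary}

This is an existence result, since the moment functions in its proof depend on the true distribution. The next estimator is feasible.

\subsection{No restriction on $n/T$}

For a panel of length $\ell$, define
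\begin{equation}\label{psi}
\psi_\ell(\cdot,x,\alpha,\theta)=\operatorname*{argmin}_{m\in\mathcal M_\ell(x,\theta)^{d_\theta}}\ \sum_y\big|\nabla_\theta\log f(y\mid x,\alpha,\theta)-m(y)\big|^2f(y\mid x,\alpha,\theta).
\end{equation}
This is a weighted least squares projection on the null space of $Q_\ell$. The value of $\alpha$ used in \eqref{psi} affects the efficiency of the moment function but not its validity.

Use the first $\lceil\sqrt T\rceil$ periods of unit $i$ to compute an estimate $\hat\alpha_i(\theta)$, by the same rule for all units. Divide the other periods into consecutive blocks of length $\ell$, dropping any remainder, where $\ell\to\infty$ and $\ell=o(\log T)$. Let $(Y_i^{(b)},X_i^{(b)})$ be the data of block $b$, with the preceding outcome as initial condition, and put
\[
\bar m(\theta)=\frac1{nT}\sum_{i=1}^n\sum_b\psi_\ell\big(Y_i^{(b)},X_i^{(b)},\hat\alpha_i(\theta),\theta\big).
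\]
Then $\E\,\bar m(\theta_0)=0$ exactly. The matrices involved have dimension at most $|\mathcal S|^\ell=T^{o(1)}$.

We solve $\bar m(\theta)=0$ approximately by Newton steps on successively finer grids, which iterates Le Cam's discretization device. Start from a pilot estimator $\theta^{(0)}$ and an estimator $\hat J$ of $J$. For $j=0,\ldots,j^*=\lfloor\frac12\log_2n\rfloor$, let $\delta_j=2^{-j}T^{-1/2}$, round $\theta^{(j)}$ to the nearest point $\vartheta_j$ of $\delta_j\mathbb Z^{d_\theta}$, and set
\[
\theta^{(j+1)}=\vartheta_j+\hat J^{-1}\bar m(\vartheta_j).
\]
The estimator is $\hat\theta=\theta^{(j^*+1)}$. It may be defined arbitrarily if a step is undefined.

\begin{assumption}\label{as:est}
\begin{itemize}
\item[(i)] $A$ and $\hat\alpha_i(\theta)$ lie in a compact convex set $\mathcal A_0\subset\mathcal A$. On feasible transitions, $\log f_*$ is twice continuously differentiable in $(\alpha,\theta)$. Its first and second derivatives are bounded uniformly over $x\in\mathcal X$, $\alpha\in\mathcal A_0$ and $\theta$ near $\theta_0$.
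\item[(ii)] The eigenvalues of $\E(r_tr_t'\mid\eta)$ are bounded away from zero, $J$ is nonsingular, and $\theta_0$ is regular.
\item[(iii)] $\theta^{(0)}-\theta_0=O_P(T^{-1/2})$, $\hat J\to_PJ$, and $\sup_{|\theta-\theta_0|\le T^{-1/3}}\E|\hat\alpha_i(\theta)-A_i|=O(T^{-\kappa})$ for some $\kappa>0$.
\end{itemize}
\end{assumption}

The rates in part (iii) do not involve $n$ and call for no bias correction. Uncorrected maximum likelihood is the natural pilot. It can be computed from $\min(n,T)$ of the units, which keeps it within the range $n\le T$.

\begin{theorem}\label{th:est}
Let the assumptions of Theorem~\ref{th:noloss} and Assumption~\ref{as:est} hold. Then, as $n\to\infty$ and $T\to\infty$ at any relative rate,
\[
\sqrt{nT}\,(\hat\theta-\theta_0)\ \overset{d}{\to}\ \mathcal N(0,J^{-1}).
\]
\end{theorem}

\section{Some further remarks}\label{sec:remarks}

The proofs give no rate for $I_T/T\to\bar J$ and no bound on the first $T$ at which $I_T$ is nonsingular. The convergence cannot be uniform over models. In Example~\ref{ex:gl} with a binary regressor and $\theta_0\neq0$, an informative moment condition requires a nonzero polynomial of degree at most $T$ that vanishes on the curve $a_1^p=a_2^q$, and hence $T\ge p$. A small change in $\lambda$ can make $p$ arbitrarily large. Approximate functional differencing remains the practical tool in such cases, and also whenever $\bar J$ is much smaller than $J$.

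Assumption~\ref{as:basic}(iv) serves to avoid a null set of exceptional fixed effects, so distributions with atoms are not covered. Stationarity excludes time trends and time dummies. Regularity of $\theta_0$ can fail at special parameter values, such as the absence of state dependence in a dynamic logit model. Corollary~\ref{cor:fixed} and Theorem~\ref{th:est} say nothing about such values. Finally, we have not treated infinite outcome sets, or models with continuous covariates that satisfy neither Assumption~\ref{as:features} nor the rank condition of Theorem~\ref{th:noloss}.

\section{Conclusions}\label{sec:concl}

For the models studied here, the fixed-$T$ and large-$T$ notions of information differ, to first order, in one respect only. Exact functional differencing treats the fixed effect as if it ranged over its Zariski closure. This determines whether the information bound is nonsingular at some finite $T$, and it determines the limit of the information per period. When the closure adds no dimension, as in logit-type models, the incidental parameter bias of the score can be removed exactly at no first-order cost in variance. Explicit bounds on the required number of periods, and the extension to continuous outcomes, are left for future work.

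\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aguirregabiria, V., J. Gu and Y. Luo (2021). Sufficient statistics for unobserved heterogeneity in structural dynamic logit models. \emph{Journal of Econometrics} 223.
\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society B} 36.
\item Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bochnak, J., M. Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.
\item Bonhomme, S., K. Jochmans, W. K. Newey and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
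\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78.
\item Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.
\item Dano, K., B. E. Honor\'e and M. Weidner (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.
\item Davezies, L., X. D'Haultf\oe uille and M. Mugnier (2023). Fixed effects binary choice models with three or more periods. \emph{Quantitative Economics} 14.
\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82.
\item Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.
\item Dobronyi, C., J. Gu and K. Kim (2021). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590.
\item Drton, M., B. Sturmfels and S. Sullivant (2007). Algebraic factor analysis: tetrads, pentads and beyond. \emph{Probability Theory and Related Fields} 138.
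\item Hahn, J. and G. Kuersteiner (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. \emph{Econometric Theory} 27.
\item Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.
\item Hartshorne, R. (1977). \emph{Algebraic Geometry}. Springer.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19.
\item Honor\'e, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68.
\item Honor\'e, B. E., C. Muris and M. Weidner (2025). Dynamic ordered panel logit models. \emph{Quantitative Economics} 16.
\item Honor\'e, B. E. and M. Weidner (2025). Moment conditions for dynamic panel logit models with fixed effects. \emph{Review of Economic Studies} 92.
\item Johnson, E. G. (2004). Identification in discrete choice models with fixed effects. Working paper, Bureau of Labor Statistics.
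\item Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. \emph{Journal of Econometrics} 229.
\item Liang, K.-Y. (1984). The asymptotic efficiency of conditional likelihood methods. \emph{Biometrika} 71.
\item Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\item Rust, J. (1987). Optimal replacement of GMC bus engines: an empirical model of Harold Zurcher. \emph{Econometrica} 55.
\end{list}}

\appendix
\section{Proofs}

We use three standard facts. Tangent spaces are defined as in Section~\ref{sec:main}, from all polynomials that vanish on the set.
\begin{itemize}
\item[(F1)] Outside a proper algebraic subset, an irreducible real algebraic set $\mathcal V$ is a manifold of dimension $\dim\mathcal V$ with tangent spaces $\mathcal T_a$ (Bochnak, Coste and Roy 1998, Section 3.3).
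\item[(F2)] Let $\Psi$ be a polynomial map on an irreducible real algebraic set, and let $\mathcal G$ be the Zariski closure of its image. Outside a proper algebraic subset of the domain, ${\rm d}\Psi$ maps the tangent space of the domain onto that of $\mathcal G$. This is generic smoothness (Hartshorne 1977, III.10.4 and III.10.5), applied to the complexifications, in which the real points are Zariski dense.
\item[(F3)] A nonzero analytic function on $\mathcal A$ has a Lebesgue-null zero set. Consequently, the preimage under $\phi$ of a proper algebraic subset of $\mathcal V$ is null.
\end{itemize}

\subsection{Elimination}

Let $\mu(a)\in\R^K$ list the monomials in $a$ up to some degree, and let $\nabla\mu$ be its Jacobian. Let $\mathcal E$ be a linear space of skew-symmetric $K\times K$ matrices, and put
\[
\mathcal R(a)=\{\Omega\mu(a):\Omega\in\mathcal E\}\subset\R^K .
\]
Let $\mathfrak P$ be the ideal of polynomials in the matrix $G=(g_0,\ldots,g_K)\in\R^{K\times(K+1)}$ that vanish on $\mathcal R(a)^{K+1}$ for every $a\in\mathcal V$. These polynomials take the place of the resultant.

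Call $a\in\mathcal V$ \emph{good for $\mathcal E$} if the following holds. Whenever the columns of $G$ span $\mathcal R(a)$ and
\begin{equation}\label{orth}
g_0'\nabla\mu(a)v=0\qquad\text{for all }v\in\mathcal T_a,
\end{equation}
there is a $P\in\mathfrak P$ whose differential at $G$ is
\begin{equation}\label{grad}
{\rm d}P(G)[\dot G]=\mu(a)'\dot g_0\qquad\text{for all }\dot G=(\dot g_0,\ldots,\dot g_K).
\end{equation}

\begin{lemma}\label{lem:elim}
For each $\mathcal E$, the points that are not good lie in a proper algebraic subset of $\mathcal V$. The set of pairs $(a,\mathcal E)$ with $a$ good for $\mathcal E$ is Borel.
\end{lemma}

\begin{proof}
Define $\Psi(a,\Lambda)=(\Lambda_0\mu(a),\ldots,\Lambda_K\mu(a))$ on the irreducible set $\mathcal V\times\mathcal E^{K+1}$. The ideal of its image is $\mathfrak P$. By (F2) there is a polynomial $R$, not identically zero on the domain, such that $R(a,\Lambda)\neq0$ implies
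\begin{equation}\label{onto}
{\rm d}\Psi(a,\Lambda)\big[\mathcal T_a\times\mathcal E^{K+1}\big]=\big\{\dot G:\ {\rm d}P(\Psi(a,\Lambda))[\dot G]=0\text{ for all }P\in\mathfrak P\big\}.
\end{equation}
The points $a$ with $R(a,\cdot)\equiv0$ on $\mathcal E^{K+1}$ form a proper algebraic subset of $\mathcal V$. We show that every other point is good.

Fix such a point $a$, and let $G$ be as in the definition. Choose $\Lambda^*$ such that $R(a,\Lambda^*)\ne0$ and the columns of $\Psi(a,\Lambda^*)$ span $\mathcal R(a)$. This is possible because both conditions hold on nonempty Zariski-open subsets of $\mathcal E^{K+1}$. Two matrices of the same size with the same column space are column equivalent, so $G=\Psi(a,\Lambda^*)M$ for an invertible matrix $M$.

Let $M$ act on $\mathcal E^{K+1}$ by $(\Lambda M)_j=\sum_i\Lambda_iM_{ij}$. Then $\Psi(\cdot,\Lambda M)=\Psi(\cdot,\Lambda)M$, and right multiplication by $M$ preserves $\mathfrak P$. Hence \eqref{onto} also holds at $\Lambda=\Lambda^*M$, where $\Psi(a,\Lambda)=G$.

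Now let $\dot G$ be annihilated by ${\rm d}P(G)$ for every $P\in\mathfrak P$. By \eqref{onto}, $\dot g_0=\dot\Lambda_0\mu(a)+\Lambda_0\nabla\mu(a)v$ for some $\dot\Lambda_0\in\mathcal E$ and $v\in\mathcal T_a$. Skew symmetry and \eqref{orth} give
\[
\mu(a)'\dot g_0=0-(\Lambda_0\mu(a))'\nabla\mu(a)v=-g_0'\nabla\mu(a)v=0 .
\]
The differentials ${\rm d}P(G)$ form a linear space, and $\dot G\mapsto\mu(a)'\dot g_0$ vanishes on their common kernel. It is therefore one of them, which is \eqref{grad}.

For measurability, identify $\mathcal E$ with the orthogonal projection on it. For each $\nu$, the requirement that the definition hold with $\deg P\le\nu$ is a first-order formula in $(a,\mathcal E)$. It defines a semialgebraic set by the Tarski--Seidenberg theorem. Since $\mathfrak P$ is finitely generated, and the differentials of its generators span all ${\rm d}P(G)$, a point is good if and only if this requirement holds for some $\nu$.
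\end{proof}

\subsection{Independent observations}

In this subsection the true effect is a fixed point $\alpha^\circ\in\mathcal A$. Write $a^\circ=\phi(\alpha^\circ)$ and $\mu^\circ=\mu(a^\circ)$. Let $p(w\mid z,\alpha)$ be probabilities on a finite set, continuous in $\alpha$, that satisfy
\begin{equation}\label{linear}
p(w\mid z,\alpha)\;c(z)'\mu(\phi(\alpha))=c(w,z)'\mu(\phi(\alpha)),\qquad c(z)=\sum_wc(w,z).
\end{equation}
The vectors $c(w,z)\in\R^K$ are measurable in $z$, and are zero when $p(w\mid z,\alpha^\circ)=0$. Let $(Z_b)$ be stationary and ergodic, with $c(Z_1)'\mu^\circ\neq0$ almost surely. Given $(Z_b)$, let the $W_b$ be independent with laws $p(\cdot\mid Z_b,\alpha^\circ)$.

For $v\in\mathcal T_{a^\circ}$, let $u(v)$ be the derivative of $\log[c(W_1,Z_1)'\mu(a)/c(Z_1)'\mu(a)]$ at $a^\circ$ in direction $v$. Define
\[
\Omega(w,z)=c(z)c(w,z)'-c(w,z)c(z)',
\]
and let $\mathcal E$ be the smallest linear space that almost surely contains $\Omega(w,Z_1)$ for all $w$.

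\begin{lemma}\label{lem:static}
Suppose that $a^\circ$ is good for $\mathcal E$ and that every $u(v)$ is square integrable. Let $\xi_b=\xi(W_b,Z_b)$ be real and square integrable, with $\E(\xi_1\mid Z_1)=0$ and $\E[\xi_1u(v)]=0$ for all $v\in\mathcal T_{a^\circ}$. Then for each $\varepsilon>0$ there are functions $U_B$ of $(W_b,Z_b)_{b\le B}$ that have mean zero given $Z_1,\ldots,Z_B$ under every $\alpha\in\mathcal A$ and satisfy
\[
\limsup_{B\to\infty}B^{-1}\E\Big(U_B-\sum_{b=1}^B\xi_b\Big)^2\le\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $\mathcal Z_C$ be the set of $z$ such that $c(z)'\mu^\circ\ne0$ and, for all $w$, $|c(w,z)|\le C|c(z)'\mu^\circ|$ and $\Omega(w,z)\in\mathcal E$. These sets increase to a set of probability one. Let $\mathcal D$ be the space of bounded functions $\zeta(w,z)$ that have conditional mean zero and vanish for $z$ outside some $\mathcal Z_C$. It is dense among the square-integrable functions with conditional mean zero.

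A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. So $\xi$ can be approximated in $L^2$ by elements of $\mathcal D$ that are orthogonal to all $u(v)$. The approximation errors are uncorrelated across $b$. It therefore suffices to prove the lemma for $\xi\in\mathcal D$, with $\varepsilon=0$.

\emph{Step 2: polynomial estimating equations.} For $\zeta\in\mathcal D$ define the bounded vector
\[
g^\zeta(w,z)=\frac{\zeta(w,z)c(z)-\sum_{\tilde w}\zeta(\tilde w,z)c(\tilde w,z)}{c(z)'\mu^\circ},
\]
taken to be zero when $\zeta(\cdot,z)=0$. Then $\mu^{\circ\prime}g^\zeta=\zeta$. For $a=\phi(\alpha)$ with $c(z)'\mu(a)\ne0$, equation \eqref{linear} gives
\begin{equation}\label{meang}
\sum_wp(w\mid z,\alpha)\,g^\zeta(w,z)=\frac{\sum_w\zeta(w,z)\,\Omega(w,z)\mu(a)}{[c(z)'\mu(a)]\,[c(z)'\mu^\circ]}\ \in\ \mathcal R(a).
\end{equation}
Write $\bar g^\zeta=\E g^\zeta(W_1,Z_1)$. By \eqref{meang} and the quotient rule,
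\begin{equation}\label{score}
\bar g^{\zeta\prime}\nabla\mu(a^\circ)v=-\E[\zeta(W_1,Z_1)\,u(v)].
\end{equation}

The vectors $\bar g^\zeta$, $\zeta\in\mathcal D$, span $\mathcal R(a^\circ)$. To see this, let $\lambda$ be orthogonal to all of them. On $\mathcal Z_C$, take $\zeta$ to be the sign of $\lambda'\Omega(w,z)\mu^\circ$ minus its conditional mean. The centering does not affect \eqref{meang}, because $\sum_w\Omega(w,z)=0$. It follows that $\lambda'\Omega(w,Z_1)\mu^\circ=0$ for all $w$, almost surely. By the minimality of $\mathcal E$, $\lambda$ is orthogonal to $\mathcal R(a^\circ)$.

Put $\zeta_0=\xi$, and choose $\zeta_1,\ldots,\zeta_K\in\mathcal D$ so that the $\bar g^{\zeta_j}$ span $\mathcal R(a^\circ)$. Let $G_b$ be the matrix with columns $g^{\zeta_j}(W_b,Z_b)$, and let $G^\circ=\E G_1$. By \eqref{score}, $G^\circ$ satisfies \eqref{orth}. Hence some $P\in\mathfrak P$ satisfies \eqref{grad} at $G^\circ$.

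\emph{Step 3: the U-statistic.} The union of the spaces $\mathcal R(a)^{K+1}$ is a cone. So each homogeneous component $P_\nu$ of $P$ belongs to $\mathfrak P$, and $P_0=0$. Let $\tilde P_\nu$ be the symmetric $\nu$-linear form with $\tilde P_\nu(G,\ldots,G)=P_\nu(G)$. By polarization, $\tilde P_\nu$ vanishes whenever all its arguments lie in the same linear space $\mathcal R(a)^{K+1}$. For $B\ge\deg P$, define
\[
U_B=\sum_{\nu\ge1}\frac{B}{B(B-1)\cdots(B-\nu+1)}\sum_{b_1,\ldots,b_\nu\ {\rm distinct}}\tilde P_\nu(G_{b_1},\ldots,G_{b_\nu}),
\]
and put $U_B=0$ for smaller $B$. Under any $\alpha$, independence and multilinearity show that the conditional mean of each term is $\tilde P_\nu$ evaluated at the conditional means of its arguments. By \eqref{meang} this is zero when the relevant denominators are nonzero. Such $\alpha$ are dense by (F3), so the conditional mean is zero for all $\alpha$ by continuity.

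\emph{Step 4: linearization.} We use the decomposition of Hoeffding (1948), conditionally on $(Z_b)$. Write $G_b=\bar G_b+\Delta_b$ with $\bar G_b=\E(G_b\mid Z_b)$, and expand $U_B$. The terms without a $\Delta$ vanish by Step 3. Collect the other terms according to the set of indices at which a $\Delta$ appears. Different sets give orthogonal contributions. A set of size $j$ contributes $O(B^{1-j})$ uniformly, and there are $O(B^j)$ such sets. So the sets with $j\geq2$ have total second moment $O(1)$.

The singletons contribute
\[
\sum_{b=1}^B\big\{{\rm d}P(\hat G_B)+O(1/B)\big\}[\Delta_b],\qquad\hat G_B=\frac1B\sum_{b=1}^B\bar G_b,
\]
where the expressions in braces depend only on $(Z_b)$. By the ergodic theorem, $\hat G_B\to G^\circ$ almost surely and boundedly. Hence this sum differs from $\sum_b{\rm d}P(G^\circ)[\Delta_b]$ by a variable with second moment $o(B)$. Finally, \eqref{grad} and $\mu^{\circ\prime}g^\xi=\xi$ give ${\rm d}P(G^\circ)[\Delta_b]=\xi_b$.
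\end{proof}

\subsection{Conditioning on every $L$-th outcome}

By Assumption~\ref{as:basic}(ii), there is an $L_0\ge2$ such that any two states are joined by a feasible path of any length $L\ge L_0$. For such $L$ put
\[
Z_b=(Y_{(b-1)L},X_{(b-1)L+1},\ldots,X_{bL},Y_{bL}),\qquad W_b=(Y_{(b-1)L+1},\ldots,Y_{bL-1}).
\]
By the Markov property, under every $\alpha$ the segments $W_b$ are independent given the $Z_b$. Their laws $p(w\mid z,\alpha)$ are proportional to the product of the $L$ transition probabilities, and are analytic in $\alpha$. A statistic with mean zero given the $Z_b$ under every $\alpha$ is thus an exact moment function. Given $\eta$, the sequence $(Z_b)$ is stationary and ergodic.

\begin{lemma}\label{lem:end}
Let Assumption~\ref{as:basic} hold and condition on $\eta$. Let $\zeta_t=\zeta(Y_t,Y_{t-1},X_t)$ be square integrable with $\E(\zeta_t\mid Y_{t-1},X_t)=0$. Then
\[
\E\Big[\E\Big(\sum_{t=1}^L\zeta_t\ \Big|\ Z_1\Big)^2\Big]=o(L)\qquad\text{as }L\to\infty .
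\]
\end{lemma}

\begin{proof}
Fix $\tau$. The sum of the last $\tau$ terms has second moment $O(\tau)$, so consider $M=\sum_{t\le L-\tau}\zeta_t$. Let $\Pi(y,y')$ be the transition probability from time $L-\tau$ to time $L$, given the covariates. Put
\[
\omega(y')=\max_y\Pi(y,y')-\min_y\Pi(y,y'),\qquad\omega_\tau=\sum_{y'}\omega(y')\le|\mathcal S| .
\]
Condition on $\mathcal F=\sigma(Y_0,X_1,\ldots,X_L)$. Then $M$ has mean zero, and $\E[M1\{Y_L=y'\}]$ is the covariance of $M$ and $\Pi(Y_{L-\tau},y')$. The variance of a nonnegative variable is at most its range times its mean, so that of $\Pi(Y_{L-\tau},y')$ is at most $\omega(y')\Pr(Y_L=y')$. The Cauchy--Schwarz inequality now gives
\[
\E\big[\E(M\mid Z_1)^2\mid\mathcal F\big]\le\omega_\tau\,\E(M^2\mid\mathcal F)\le\omega_\tau\sum_{t=1}^L\E(\zeta_t^2\mid\mathcal F).
\]
The variables $L^{-1}\sum_t\E(\zeta_t^2\mid\mathcal F)$ are uniformly integrable, and the law of $\omega_\tau$ does not depend on $L$. It remains to show that $\omega_\tau\to0$ in probability as $\tau\to\infty$.

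Each product of $L_0$ consecutive transition matrices is strictly positive. It contracts the range of a vector by a factor of at most one minus its smallest entry. These smallest entries form a positive stationary sequence, whose sum diverges almost surely. This proves the claim.
\end{proof}

\subsection{Slow growth of the rank implies rationality}

For linear spaces $V_1,\ldots,V_B$ of functions, let $V_1\cdots V_B$ be the span of the products with one factor from each space. The empty product is the space of constants. The next proof is the usual growth argument for the Ore condition in ring theory.

\begin{lemma}\label{lem:ore}
Let $(V_z)$ be a family of finite-dimensional spaces of analytic functions on $\mathcal A$, each containing the constants. Suppose that, for some $B$, $\dim(V_{z_1}\cdots V_{z_B})<2^B$ for all $z_1,\ldots,z_B$. Then there is a finite-dimensional space $\mathcal W$ of analytic functions such that every element of every $V_z$ is a ratio of two elements of $\mathcal W$.
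\end{lemma}

\begin{proof}
Let $b$ be the largest integer in $\{0,\ldots,B-1\}$ for which some product $\mathcal W=V_{z_1}\cdots V_{z_b}$ has dimension at least $2^b$. Let $g\in V_z$ be nonzero. The space $\mathcal W+g\mathcal W$ is contained in $\mathcal WV_z$, so its dimension is less than $2^{b+1}\le2\dim\mathcal W$. Multiplication by $g$ is injective. Hence $\mathcal W\cap g\mathcal W\ne\{0\}$.
\end{proof}

The coefficients of the numerator and denominator in a basis of $\mathcal W$ solve homogeneous linear equations, obtained by evaluation on a countable dense subset of $\mathcal A$. They can therefore be chosen measurably in $z$ when $g$ depends measurably on $z$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:scope}]
Under Assumption~\ref{as:features}(i), $\rank Q_T(x,\theta_0)\le\binom{DT+k}{k}$, which is less than $2^T$ for large $T$. Conversely, let $V_{x_t}$ be spanned by $1$ and $f_*(1\mid x_t,\cdot,\theta_0)$. Then $\dim(V_{x_1}\cdots V_{x_T})=\rank Q_T(x,\theta_0)<2^T$ for all $x$. Apply Lemma~\ref{lem:ore} and let $\phi$ be a basis of $\mathcal W$.
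\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:noloss}}

Under condition (a) of Theorem~\ref{th:noloss}, (F1) and (F3) show that $\mathcal T_{\phi(A)}$ is almost surely the column space of $\nabla\phi(A)$. The nuisance scores are then the linear combinations of $r_t$. So Assumption~\ref{as:features}(ii) holds, $\bar s_t=s_t^*$, and this case follows from Theorem~\ref{th:main}.

We treat Theorem~\ref{th:main} and Theorem~\ref{th:noloss}(b) together. In the first case, let $\mathcal H$ be the space of sequences $(h_t'v)_t$ with $v\in\mathcal T_{\phi(A)}$. In the second case, let $\mathcal H$ be the space of sequences $(r_t'v)_t$ with $v\in\R^d$, and write $\bar s_t=s_t^*$ and $\bar J=J$. Let $\bar S_T=\sum_{t\le T}\bar s_t$, so that $\E(\bar S_T\bar S_T')=T\bar J$.

For $m\in\mathcal M_T(X,\theta_0)$ and $\zeta\in\mathcal H$, we have
\begin{equation}\label{perp}
\E\Big(m(Y)\sum_{t=1}^T\zeta_t\ \Big|\ \eta,X\Big)=0 .
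\end{equation}
In the second case this follows by differentiating \eqref{exact} in $\alpha$. In the first case, \eqref{exact} says that the polynomial $\sum_ym(y)\prod_tN(\cdot\,;y_t,y_{t-1},X_t)$ belongs to $\mathfrak I$. Divide it by $\prod_tN(\cdot\,;X_t)$ and differentiate at $\phi(A)$ in direction $v$ to obtain \eqref{perp}.

\begin{lemma}\label{lem:local}
In both cases, $\ell^{-1}\E\big|\psi_\ell(Y,X,A,\theta_0)-\bar S_\ell\big|^2\to0$ as $\ell\to\infty$, where $(Y,X)$ has length $\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: the segments satisfy \eqref{linear}.} Fix $L\ge L_0$. In the first case, take
\[
c(w,z)'\mu(a)=\prod_{t=1}^LN(a;y_t,y_{t-1},x_t).
\]
In the second case, let $V_z$ be the span of the functions $p(w\mid z,\cdot)$. Any $B$ segments can be placed in one path of length $2BL$, by using fixed feasible paths of length $L$ between and after them. The products $\prod_bp(w_b\mid z_b,\cdot)$ are then path probabilities divided by one common positive function. Hence
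\begin{equation}\label{growth}
\dim(V_{z_1}\cdots V_{z_B})\le\varrho(2BL)=o(B^{d+1}).
\end{equation}
Lemma~\ref{lem:ore} applies. Let $\phi$ be a basis of $\mathcal W$, and bring the finitely many ratios $p(w\mid z,\cdot)$ to a common denominator. This gives \eqref{linear}, with $\phi$ and $\mathcal V$ depending on $L$. In both cases, $c(z)'\mu(\phi(\cdot))$ is not identically zero.

\emph{Step 2: the true effect is almost surely good.} Outcomes take finitely many values, so Assumption~\ref{as:basic}(iv) implies that $A$ has a density given $Z_1,\ldots,Z_B$. By (F3), $c(Z_1)'\mu(\phi(A))\ne0$ almost surely.

Let $\mathcal E_B$ be the span of the matrices $\Omega(w,Z_b)$ with $b\le B$. It is a function of $Z_1,\ldots,Z_B$. By Lemma~\ref{lem:elim} and (F3), $\phi(A)$ is almost surely good for every $\mathcal E_B$. Let $\mathcal E$ be the space of Lemma~\ref{lem:static} for the law of $Z_1$ given $\eta$. Almost surely, $\mathcal E_B=\mathcal E$ for all large $B$. This follows by applying the ergodic theorem to
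\[
\sum_w\frac{{\rm vec}\,\Omega(w,Z_b)\ {\rm vec}\,\Omega(w,Z_b)'}{1+|\Omega(w,Z_b)|^2},
\]
whose mean given $\eta$ is positive definite on $\mathcal E$. Hence $\phi(A)$ is almost surely good for $\mathcal E$. It is also almost surely a manifold point of $\mathcal V$ in the sense of (F1).

These statements hold for all $L$ simultaneously. In Steps 3 and 4 we condition on a type $\eta$ for which they hold.

\emph{Step 3: the scores of the segments.} For a sequence $\zeta$, write
\[
\zeta^{[L]}=\sum_{t=1}^L\zeta_t-\E\Big(\sum_{t=1}^L\zeta_t\ \Big|\ Z_1\Big).
\]
We claim that, for all large $L$,
\begin{equation}\label{same}
\{u(v):v\in\mathcal T_{\phi(A)}\}=\{\zeta^{[L]}:\zeta\in\mathcal H\}.
\end{equation}
In the first case this follows by differentiating the representation in Step 1.

In the second case, the right side consists of the scores of $p(W_1\mid Z_1,\alpha)$ in $\alpha$. It is contained in the left side by the chain rule. It has dimension $d$ for large $L$, by Lemma~\ref{lem:end} and the nonsingularity of $\E(r_tr_t'\mid\eta)$. Suppose that the left side had dimension greater than $d$. Then there would be $d+1$ pairs $(w_j,z_j)$ such that the rational functions $c(w_j,z_j)'\mu/c(z_j)'\mu$ are defined at $\phi(A)$ and have linearly independent differentials on $\mathcal T_{\phi(A)}$. They would map a neighborhood of $\phi(A)$ in $\mathcal V$ onto a set with interior in $\R^{d+1}$, and so satisfy no polynomial relation on $\mathcal V$.

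A polynomial relation among the functions $p(w_j\mid z_j,\cdot)$ on $\mathcal A$ would extend to $\mathcal V$ after clearing denominators. These functions would therefore be algebraically independent. Their $(M+1)^{d+1}$ monomials with exponents at most $M$ lie in a product of $(d+1)M$ of the spaces $V_z$. For large $M$ this contradicts \eqref{growth}, which proves \eqref{same}.

\emph{Step 4: approximation.} Consider one component of $\bar s_t$, and keep the same notation for it. Choose a basis $\zeta_{(1)},\ldots,\zeta_{(r)}$ of $\mathcal H$ whose one-period terms are orthonormal. These terms are orthogonal to $\bar s_t$. By Lemma~\ref{lem:end}, the Gram matrix of the variables $\zeta_{(j)}^{[L]}/\sqrt L$ tends to the identity, and their covariances with $\bar s^{[L]}/\sqrt L$ tend to zero. Let $\xi_1$ be the residual from projecting $\bar s^{[L]}$ on the space \eqref{same}. Using Lemma~\ref{lem:end} once more,
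\[
\E(\xi_1-\bar S_L)^2=L\gamma_L,\qquad\gamma_L\to0 .
\]
By Step 2 and \eqref{same}, Lemma~\ref{lem:static} applies to $\xi_1$ and its shifts $\xi_b$. Let $U_B$ be the resulting statistic for $\varepsilon=1$ and $B=\lfloor\ell/L\rfloor$. It is an exact moment function for $\ell$ periods, and it may depend on $\eta$. The differences between $\xi_b$ and the sum of $\bar s_t$ over segment $b$ are martingale differences. Therefore
\[
\limsup_{\ell\to\infty}\ell^{-1}\E(U_B-\bar S_\ell)^2\le2/L+2\gamma_L .
\]

\emph{Step 5: conclusion.} By \eqref{perp}, given $\eta$ and $X$, the function $\psi_\ell$ is also the projection of $\bar S_\ell$ on $\mathcal M_\ell(X,\theta_0)$. So it is at least as close to $\bar S_\ell$ as $U_B$ is. Letting $L\to\infty$ shows that $\ell^{-1}\E(|\psi_\ell-\bar S_\ell|^2\mid\eta)\to0$ almost surely. This quantity is bounded by $\E(|s_t|^2\mid\eta)$, and dominated convergence completes the proof.
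\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{th:main} and~\ref{th:noloss}]
\emph{Part (i).} By \eqref{perp}, $S_T-\bar S_T$ is orthogonal to $\mathbb M_T$. So $S_T^{\rm eff}$ is also the projection of $\bar S_T$, and
\begin{equation}\label{pyth}
T\bar J-I_T=\E\big[(\bar S_T-S_T^{\rm eff})(\bar S_T-S_T^{\rm eff})'\big]\ge0 .
\end{equation}

\emph{Part (ii).} Let $\varepsilon>0$. By Lemma~\ref{lem:local}, choose $\ell$ with $\E|\psi_\ell(Y,X,A,\theta_0)-\bar S_\ell|^2<\varepsilon\ell$. Regard $\Xi=\psi_\ell(\cdot,X,A,\theta_0)$ as a random vector indexed by paths. It takes values in the linear space $\mathcal M_\ell(X,\theta_0)^{d_\theta}$. Define
\[
\Xi^{C,\tau}=\E\big[\,\Xi\,1\{|\Xi|\le C\}\ \big|\ (X_t,Y_t)_{-\tau<t\le0},\,X_1,\ldots,X_\ell\big].
\]
The conditioning variables determine that linear space, so we may choose a version of $\Xi^{C,\tau}$ that always lies in it. By Assumption~\ref{as:basic}(v) and martingale convergence, $\Xi^{C,\tau}\to\Xi1\{|\Xi|\le C\}$ almost surely and boundedly as $\tau\to\infty$. Choosing first $C$ and then $\tau$ large, we obtain
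\[
\E\big|\Xi^{C,\tau}(Y)-\bar S_\ell\big|^2<\varepsilon\ell .
\]
The variable $\Xi^{C,\tau}(Y)$ depends only on observables. Under every $\alpha$, it has mean zero given the covariates and the outcomes up to time $0$. Let $m_T$ be the sum of its shifts by $\tau,\tau+\ell,\tau+2\ell,\ldots$, as far as they fit into $T$ periods. The components of $m_T$ belong to $\mathbb M_T$. The errors in different blocks are martingale differences, so
\[
\E\big|S_T^{\rm eff}-\bar S_T\big|^2\le\E\big|m_T-\bar S_T\big|^2\le\varepsilon T+(\tau+\ell)\,\E|s_t|^2 .
\]
Since $\varepsilon$ is arbitrary, part (ii) follows from this bound and \eqref{pyth}.

\emph{Part (iii).} By part (i), $I_T$ vanishes on the null space of $\bar J$ for every $T$. By part (ii), it is positive definite on the orthogonal complement for all large $T$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

\begin{proof}[\bf Proof of Corollary~\ref{cor:fixed}]
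Take $T$ with $I_T$ nonsingular. Let $\Pi(x,\theta)$ be the Euclidean projection on $\mathcal M_T(x,\theta)$. Choose points $\alpha_j$, from a countable dense set, such that the vectors $f(\cdot\mid x,\alpha_j,\theta_0)$ form a basis of $\mathcal M_T(x,\theta_0)^\perp$. By regularity, for almost every $x$, the vectors $f(\cdot\mid x,\alpha_j,\theta)$ form a basis of $\mathcal M_T(x,\theta)^\perp$ for $\theta$ near $\theta_0$. So $\Pi(x,\cdot)$ is continuously differentiable there.

Let $\mathcal X_C$ be the set of $x$ for which $|S_T^{\rm eff}(\cdot,x)|\le C$ and $\Pi(x,\cdot)$ has a continuous derivative bounded by $C$ on $|\theta-\theta_0|<1/C$. These sets increase to a set of probability one. Put
\[
m(\cdot,x,\theta)=1\{x\in\mathcal X_C\}\,\Pi(x,\theta)\,S_T^{\rm eff}(\cdot,x).
\]
This is a bounded exact moment function with a bounded continuous derivative. Differentiating \eqref{exact} in $\theta$ gives
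\[
\E\,\nabla_{\theta'}m(Y,X,\theta_0)=-\E\big[m(Y,X,\theta_0)S_T'\big]=-\E\big[1\{X\in\mathcal X_C\}\,S_T^{\rm eff}S_T^{{\rm eff}\,\prime}\big].
\]
This tends to $-I_T$ as $C\to\infty$, so it is nonsingular for large $C$. The standard theory of the method of moments gives the first claim.

Every $\theta\in\Theta_T$ near $\theta_0$ satisfies $\E\,m(Y,X,\theta)=0$, so $\theta_0$ is isolated by the inverse function theorem. The sets $\Theta_T$ decrease in $T$, which gives the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:est}]
In Steps 1 and 2 we consider one unit, and all bounds are uniform over $|\theta-\theta_0|\le T^{-1/3}$. Constants $C$ may change from line to line. Let $\psi_{(b)}$ be the moment function of block $b$, and let $S_{(b)}$ and $S^*_{(b)}$ be the sums of $s_t$ and $s_t^*$ over that block.

\emph{Step 1.} We show that
\begin{equation}\label{blockerr}
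\max_b\E\big|\psi_{(b)}-S^*_{(b)}\big|^2=o(\ell).
\end{equation}
For $j=1,2$, let $f_j$, $S_j$ and $\psi_j$ be the block likelihood, its $\theta$-score and the projection \eqref{psi} at $(\alpha_j,\theta)$, with $\alpha_j\in\mathcal A_0$. For $m\in\mathcal M_\ell(x,\theta)$, the normal equations give
\[
\langle\psi_1-\psi_2,m\rangle_{f_1}=\langle S_1-S_2,m\rangle_{f_1}+\langle(1-f_2/f_1)(S_2-\psi_2),m\rangle_{f_1}.
\]
By Assumption~\ref{as:est}(i), $|S_j|\le C\ell$, and both $|S_1-S_2|$ and $|\log(f_2/f_1)|$ are at most $C\ell|\alpha_1-\alpha_2|$. Hence $\|\psi_1-\psi_2\|_{f_1}\le e^{C\ell}|\alpha_1-\alpha_2|$. The block likelihood ratio between $(A,\theta)$ and $(A,\theta_0)$ is uniformly $1+o(1)$. So replacing $\hat\alpha(\theta)$ by $A$ changes $\psi_{(b)}$ by a variable with second moment $O(e^{C\ell}T^{-\kappa})=o(1)$.

Write $s_t^*=s_t-\Gamma(\eta)r_t$, where $\Gamma$ is bounded. Let $S_\ell^*(\theta)$ be the block sum of the same combination of the scores at $(A,\theta)$. It differs from $S^*_\ell(\theta_0)$ by $O(\ell T^{-1/3})$. Abbreviate $\psi_\ell(Y,X,A,\theta)$ to $\psi_\ell(\theta)$. As in \eqref{perp}, $\psi_\ell(\theta)$ is the projection of $S_\ell^*(\theta)$ on $\mathcal M_\ell(X,\theta)$ under $f(\cdot\mid X,A,\theta)$.

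Fix $\ell_0$, and compare this projection with the sum of the functions $\psi_{\ell_0}(\theta)$ over consecutive sub-blocks. That sum is an exact moment function, and its errors are orthogonal across sub-blocks under $f(\cdot\mid X,A,\theta)$. Passing from $\theta_0$ to $\theta$ and back, we obtain
\[
\ell^{-1}\E\big|\psi_\ell(\theta)-S_\ell^*(\theta)\big|^2\le(1+o(1))\,\ell_0^{-1}\E\big|\psi_{\ell_0}(\theta)-S_{\ell_0}^*(\theta)\big|^2+C\ell_0/\ell .
\]
By regularity, as in the previous proof, $\psi_{\ell_0}(\theta)$ is almost surely continuous at $\theta_0$. The second moment of the error given $(\eta,X)$ is bounded for fixed $\ell_0$. By dominated convergence, the expectation on the right tends to its value at $\theta_0$. Lemma~\ref{lem:local} makes the limit of the right side arbitrarily small for large $\ell_0$. This proves \eqref{blockerr}.

\emph{Step 2.} Let $\E_b$ denote expectation given $\eta$, the covariates and the outcomes before block $b$. The function $\psi_{(b)}$ has conditional mean zero under $(A,\theta)$. The block likelihood ratio equals $1+S_{(b)}'(\theta-\theta_0)+O(\ell^2|\theta-\theta_0|^2)$. Therefore
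\[
\E_b\psi_{(b)}=-\E_b\big(\psi_{(b)}S_{(b)}'\big)(\theta-\theta_0)+O\big(\ell^2|\theta-\theta_0|^2\,\E_b|\psi_{(b)}|\big).
\]
We have $\E(S^*_{(b)}S_{(b)}')=\ell J$ and $\E_b|S_{(b)}|^2\le C\ell$. By \eqref{blockerr}, the sum $\sum_b\E_b\psi_{(b)}$ has mean $-T(J+o(1))(\theta-\theta_0)$ and $L^2$ norm at most $CT|\theta-\theta_0|$. The martingale $\sum_b(\psi_{(b)}-\E_b\psi_{(b)}-S^*_{(b)})$ has second moment $o(T)$, and only $o(T)$ periods lie outside the blocks. Averaging over independent units gives
\[
\bar m(\theta)=\Delta-J(\theta-\theta_0)+e(\theta),\qquad\Delta=\frac1{nT}\sum_{i,t}s_{it}^*,
\]
where, for some $\varepsilon_T\to0$,
\begin{equation}\label{rem}
|\E e(\theta)|\le\varepsilon_T|\theta-\theta_0|,\qquad\E|e(\theta)-\E e(\theta)|^2\le\frac{\varepsilon_T}{nT}+\frac{C|\theta-\theta_0|^2}{n}.
\end{equation}
The $s_{it}^*$ are bounded martingale differences, so $\E|\sum_ts_{it}^*|^4\le CT^2$ by Burkholder's inequality. Lyapunov's theorem gives $\sqrt{nT}\Delta\to_d\mathcal N(0,J)$.

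\emph{Step 3.} Fix $M\ge\sqrt{d_\theta}$, and let $\mathcal G_j$ be the set of points of $\delta_j\mathbb Z^{d_\theta}$ within $2M\delta_j$ of $\theta_0$. These sets are deterministic and have bounded cardinality. For large $T$ they lie within $T^{-1/3}$ of $\theta_0$. Since $nT\delta_j^2=n4^{-j}$ and $4^{j^*}\le n$, \eqref{rem} implies
\[
\sum_{j=0}^{j^*}\sum_{\theta\in\mathcal G_j}\delta_j^{-2}\,\E|e(\theta)-\E e(\theta)|^2\le C_M\Big(\varepsilon_T+\frac{j^*+1}{n}\Big)\to0 .
\]
Hence $\max_{j\le j^*}\max_{\theta\in\mathcal G_j}|e(\theta)|/\delta_j=o_P(1)$.

If $|\theta^{(j)}-\theta_0|\le M\delta_j$, then $\vartheta_j\in\mathcal G_j$, and
\begin{equation}\label{newton}
\theta^{(j+1)}-\theta_0=\hat J^{-1}\Delta+\hat J^{-1}(\hat J-J)(\vartheta_j-\theta_0)+\hat J^{-1}e(\vartheta_j)=\hat J^{-1}\Delta+o_P(1)\,\delta_j,
\end{equation}
where the $o_P(1)$ term is uniform in $j$. For large $M$, the event that $|\theta^{(0)}-\theta_0|\le M\delta_0$ and $|\hat J^{-1}\Delta|\le M(nT)^{-1/2}/4$ eventually has probability arbitrarily close to one. Since $\delta_j\ge(nT)^{-1/2}$ for $j\le j^*$, induction in \eqref{newton} shows that $|\theta^{(j)}-\theta_0|\le M\delta_j$ for all $j\le j^*$ on this event, apart from a set of vanishing probability.

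Finally, $\delta_{j^*}<2(nT)^{-1/2}$. So \eqref{newton} with $j=j^*$ gives $\sqrt{nT}(\hat\theta-\theta_0)=J^{-1}\sqrt{nT}\Delta+o_P(1)$, which proves the theorem.
\end{proof}

\end{document}
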